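# A Short Proof of Stackelberg Equilibrium Existence for Time Scheduling in RF-Powered Backscatter Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Wang, Hoang, Niyato, Wang and Kim that their time scheduling game has a global Stackelberg equilibrium. We work under the model's implicit assumptions: the gateway has a feasible strategy, and the circuit power satisfies $0<P^c<1$. Ties among follower equilibria are resolved in the gateway's favor, as the original definition permits. The proof uses one estimate on the transmission rate, one explicit formula for the followers' deviations, and the Weierstrass theorem. It covers both arbitrary and socially optimal follower equilibria. We also prove that the sequential proximal-response iteration converges to a follower equilibrium from every feasible starting point. Examples show that the uniqueness claim behind the original existence proof is false, and that the gateway may have no optimal strategy if ties are resolved against it.

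## I. Introduction

A Secondary Transmitter (ST) in an RF-powered cognitive radio network has two uses for a busy primary channel. It can backscatter the primary signal, or it can harvest energy for transmitting when the channel appears idle. Because sensing is imperfect, some of these transmissions collide with the primary user. Wang et al. [1] let a Secondary Gateway (SG) choose the sensing parameters and charge for the collisions, after which the STs compete for the remaining time.

The equilibrium analysis in [1] culminates in its Theorem 4, which states that this game has a global Stackelberg Equilibrium (SE). Three features stand in the way of a direct compactness argument. The rate formula is singular at zero transmission time, each ST's feasible set moves with the other players' strategies, and the price is unbounded. In this paper, we deal with each of them in a few lines.

### A. Related Work

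*1) Existence of Stackelberg Equilibria:* The proof in [1] passes through a Hessian computation, a quasi-variational inequality, the Karush–Kuhn–Tucker system, a second-order optimality condition, two constraint qualifications and a sensitivity theorem. Its aim is to show that the followers' reaction is single-valued and continuous. The reaction is in fact not always single-valued (Section V). Moreover, [1] handles the unbounded price by noting that revenue tends to $+\infty$ with the price at a fixed schedule, which does not yield a maximizer.

The closest general result, and the simplest earlier route we know, is that of Aussel and Svensson [2]; see [3, Theorem 3.4] for a statement and proof. It assumes lower semicontinuous feasible-set maps, deduces by a sequential argument that the equilibrium graph is closed, and applies the Weierstrass theorem. The semicontinuity must be supplied separately, for example by a stability theorem for constraint systems [3, Proposition 2.1]. The result also needs a bounded leader set or a coercive leader cost, and the present game has neither. For the relation between tie-breaking and subgame perfection in such games, see [4].

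*2) Proximal-Response Methods:* Facchinei, Piccialli and Sciandrone [5, Theorem 4.3] study generalized potential games with continuous data, convex player problems and lower semicontinuous feasible-set maps. They show that every cluster point of the sequential proximal-response iteration is an equilibrium. Theorem 5 of [1] asserts convergence of the whole sequence for the present game. Its proof claims that the iteration is a contraction, but the iteration can have several fixed points.

### B. Contributions and Paper Organization

Our main contribution is a self-contained proof of [1, Theorem 4], for any number of STs, under the assumptions stated in the abstract. We keep the standard outline of [2], [3], which maximizes revenue over a closed equilibrium set. We also use the familiar fact that a maximizer of a potential is an equilibrium [6], as [1] does. Two observations replace the remaining machinery.

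- Every deviation arises by scaling a point of a fixed polytope and clipping it to the unused time. The equilibrium set is therefore defined by continuous inequalities, and no set-valued analysis is needed.
- An ST can always stop transmitting. This bounds the product of the effective price and the revenue, which gives compactness.

The existence proof uses no derivatives, concavity, multipliers or uniqueness.

Section II recalls the model, and Section III contains the entire existence proof. The later sections are complements. Section IV establishes [1, Theorem 5], Section V gives counterexamples to [1, Theorem 3 and Corollary 1], and Section VI concludes.

## II. System Model

We use the model of [1] with shorter notation. All physical constants are nonnegative, and the channel is idle or busy with probability $p_0$ or $p_1=1-p_0$, respectively.

### A. Spectrum Sensing

In a slot of length $T$, the SG chooses a sensing time $\tau^s$ and a threshold $\epsilon$. With bandwidth $W$, noise variance $\xi^2>0$ and signal-to-noise ratio $\gamma$, the false-alarm and detection probabilities are

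$$
p^f=Q\!\left(\frac{\epsilon-\xi^2}{\sqrt2\,\xi^2}\sqrt{W\tau^s}\right),\qquad
p^d=Q\!\left(\frac{\epsilon-(1+\gamma)\xi^2}{\sqrt2\,(1+\gamma)\xi^2}\sqrt{W\tau^s}\right), \tag{1}
$$

where $Q$ is the Gaussian tail function. Both are continuous and take values in $(0,1)$. Given a miss-detection limit $\bar p^m\in[0,1]$, the allowed sensing parameters form the compact set

$$
X=\{(\tau^s,\epsilon)\in[0,T]\times[\underline\epsilon,\overline\epsilon]:\ 1-p^d\le\bar p^m\}.
$$

We write $L=T-\tau^s$ for the time left after sensing.

### B. Harvesting, Transmission and Backscattering

ST $k\in\{1,\dots,K\}$ chooses harvesting, transmission and backscattering times $s_k=(h_k,t_k,b_k)$, denoted $(\tau^h_k,\tau^t_k,\tau^b_k)$ in [1]. It harvests power $E_k$ from an active primary signal and spends circuit power $P^c$ while transmitting. Its link gain divided by the noise power is $g_{k1}$, and divided by the noise plus primary interference is $g_{k2}$.

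Let $\nu$ be the value of a bit, $\bar r^b_k$ the backscatter bitrate and $\kappa_k$ the transmission efficiency. Backscattering earns $\beta_k=\nu p_1p^d\bar r^b_k$ per unit time. Active transmission earns $f_k(h,t)=t\,\varphi_k(h/t)$ for $t>0$, and $f_k(h,0)=0$, where

$$
\varphi_k(r)=\nu\kappa_kW\sum_{j=1}^2\omega_j\log_2\!\Big(1-P^c+g_{kj}\big(p_1p^dE_k\,r-P^c\big)\Big), \tag{2}
$$

with $\omega_1=p_0(1-p^f)$ and $\omega_2=p_1(1-p^d)$.

**Standing assumptions.** Throughout, $X\ne\emptyset$ and $0<P^c<1$. Both are implicit in [1]: the SG needs a feasible strategy, circuit power is taken to be non-negligible, and (2) contains $\log_2(1-P^c)$ at zero transmit power.

Put $m_k=p_1(1-\bar p^m)E_k/P^c$. A schedule $\mathbf s=(s_1,\dots,s_K)$ is *feasible* if it meets the local constraints

$$
h_k,t_k,b_k\ge0,\qquad h_k+b_k\le L,\qquad t_k\le m_kh_k \tag{3}
$$

and the shared constraints

$$
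\sum_k t_k\le L,\qquad \sum_k b_k\le L. \tag{4}
$$

Let $Y_k$ be the polytope defined by (3) with $L=1$, and let $Y$ be the polytope of feasible schedules with $L=1$. For every $L\ge0$, (3) says that $s_k\in LY_k$, and feasibility says that $\mathbf s\in LY$.

## III. Stackelberg Game for Time Scheduling

### A. Game Formulation

The SG chooses $s_0=(\alpha,\tau^s,\epsilon)\in\mathcal S_0=[0,\infty)\times X$, where $\alpha$ is the interference price. The effective price of transmission time is $q=\alpha p_1(1-p^d)$, and the payoffs are

$$
\theta_0(s_0,\mathbf s)=q\sum_k t_k,\qquad
\theta_k(s_0,s_k)=\beta_kb_k+f_k(h_k,t_k)-qt_k. \tag{5}
$$

A strategy of ST $k$ is *admissible* if it satisfies (3) and (4) with the other strategies held fixed.

**Definition 1 (Follower equilibria).** Given $s_0$, a feasible schedule is a *Generalized Nash Equilibrium* (GNE) if each $s_k$ maximizes $\theta_k$ over the admissible strategies of ST $k$. It is *socially optimal* if it maximizes $\phi=\sum_{k=1}^K\theta_k$ over $LY$. We write $\Omega$ and $\Omega^{\rm soc}$ for the sets of pairs $(s_0,\mathbf s)$, with $s_0\in\mathcal S_0$, in which $\mathbf s$ is a GNE or is socially optimal, respectively.

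**Definition 2 (SE, [1, Definition 3]).** A *global SE* consists of a strategy $s_0^*\in\mathcal S_0$ and a choice of GNE $\mathbf s(s_0)$ for each $s_0$, such that

$$
\theta_0(s_0^*,\mathbf s(s_0^*))\ge\theta_0(s_0,\mathbf s(s_0))\qquad\text{for all }s_0\in\mathcal S_0.
$$

This definition allows any GNE, whereas the single-level reformulation in [1] uses the socially optimal ones. We treat both at once.

### B. Analysis of the Follower Sub-game

**Lemma 1.** *There is a constant $C$ such that $|f_k(h,t)|\le C\sqrt t$ for all $k$, all $s_0\in\mathcal S_0$ and all $(h,t,b)\in LY_k$. In particular, $\theta_k$ is jointly continuous in $(s_0,s_k)$ on this domain.*

*Proof.* Let $t>0$. Since $p^d\ge1-\bar p^m$ and $t\le m_kh$, we have

$$
0\le p_1p^dE_kh/t-P^c\le E_kT/t.
$$

Each logarithm in (2) therefore has its argument $u$ in $[1-P^c,\,1+M/t]$, where $M=T\max_{k,j}g_{kj}E_k$. From $\ln(1+x)\le2\ln(1+\sqrt x)\le2\sqrt x$ we get

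$$
t\,|\ln u|\le t\,|\ln(1-P^c)|+2\sqrt{Mt}.
$$

As $t\le m_kT$ and $\omega_j\le1$, the bound follows. It gives continuity at $t=0$, and continuity elsewhere is clear from (2). ∎

**Lemma 2.** *Every $s_0\in\mathcal S_0$ has a socially optimal schedule, and every such schedule is a GNE. The sets $\Omega$ and $\Omega^{\rm soc}$ are closed.*

*Proof.* The continuous function $\phi$ attains its maximum on the nonempty compact set $LY$. A profitable deviation by one ST leaves the other payoffs unchanged and so raises $\phi$. Hence every maximizer is a GNE.

The set $\mathcal F$ of pairs $(s_0,\mathbf s)$ satisfying $s_0\in\mathcal S_0$, (3) and (4) is closed. For such a pair and $z=(h,t,b)\in Y_k$, define

$$
\pi_k(z)=\Big(Lh,\ \min\Big\{Lt,\ L-\sum_{i\ne k}t_i\Big\},\ \min\Big\{Lb,\ L-\sum_{i\ne k}b_i\Big\}\Big). \tag{6}
$$

This strategy is admissible, because lowering the last two coordinates to nonnegative values preserves (3). Conversely, an admissible strategy equals $Lz$ for some $z\in Y_k$, and then it equals $\pi_k(z)$. Thus

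$$
\begin{aligned}
\Omega&=\{(s_0,\mathbf s)\in\mathcal F:\ \theta_k(s_0,s_k)\ge\theta_k(s_0,\pi_k(z))\ \text{ for all }k\text{ and }z\in Y_k\},\\
\Omega^{\rm soc}&=\{(s_0,\mathbf s)\in\mathcal F:\ \phi(s_0,\mathbf s)\ge\phi(s_0,L\mathbf z)\ \text{ for all }\mathbf z\in Y\}.
\end{aligned}
$$

The index sets $Y_k$ and $Y$ are fixed, and both sides of each inequality are continuous on $\mathcal F$. Both sets are therefore intersections of closed sets. ∎

### C. Analysis of Stackelberg Equilibria

**Theorem 1.** *Let $X\neq\emptyset$ and $0<P^c<1$. The revenue $\theta_0$ attains its maximum on $\Omega$, and it attains its maximum on $\Omega^{\rm soc}$. Consequently, the game has a global SE, and it also has one in which all follower reactions are socially optimal.*

*Proof.* Let $\Gamma$ be either set. By Lemma 2, it is nonempty, closed and contained in $\Omega$. At a point of $\Gamma$, ST $k$ does not gain by switching to $(h_k,0,b_k)$, so

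$$
qt_k\le f_k(h_k,t_k)\le C\sqrt{t_k}.
$$

Hence $q^2t_k\le C^2$, and summing over $k$ gives

$$
q\,\theta_0\le KC^2\qquad\text{on }\Gamma. \tag{7}
$$

If $\theta_0$ vanishes on $\Gamma$, every point is a maximizer. Otherwise $\theta_0$ takes a value $R>0$, and in particular $p_1>0$. On the nonempty closed set $\Gamma\cap\{\theta_0\ge R\}$, (7) gives $q\le KC^2/R$. Since $1-p^d$ has a positive minimum on $X$, this bounds $\alpha$. All other coordinates are bounded, so the set is compact. By the Weierstrass theorem, $\theta_0$ has a maximizer $(s_0^*,\mathbf s^*)$ on this set, and hence on $\Gamma$.

Finally, put $\mathbf s(s_0^*)=\mathbf s^*$. For every other $s_0$, use Lemma 2 to choose any $\mathbf s(s_0)$ with $(s_0,\mathbf s(s_0))\in\Gamma$. This is a global SE. ∎

**Remark.** The analysis in [1] uses schedules with $h_k+b_k=L$. All reactions in Theorem 1 can be taken in this form. Raising $h_k$ to $L-b_k$ preserves feasibility, does not lower $\theta_k$, and changes neither the revenue nor any ST's admissible set.

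## IV. Distributed Computation of a Follower Equilibrium

Fix $s_0$ and omit it from the notation. In round $n$ of the proximal-response method [1, Algorithm 2], the STs update in the order $k=1,\dots,K$ by

$$
s_k(n+1)\in\arg\max_y\Big\{\theta_k(y)-\tfrac12\|y-s_k(n)\|^2\Big\}. \tag{8}
$$

Here $y$ ranges over the strategies admissible against the latest choices of the other STs. We consider the infinite sequence obtained without a stopping test.

**Theorem 2.** *Let $0<P^c<1$ and $s_0\in\mathcal S_0$. From any feasible $\mathbf s(0)$, the whole sequence $\mathbf s(n)$ generated by (8) converges to a GNE.*

*Proof.* We first show that every coordinate is eventually monotone, and then identify the limit using (6). See the Appendix. ∎

## V. Examples

Take

$$
T=W=\nu=\kappa_k=1,\qquad p_0=p_1=\bar p^m=P^c=\tfrac12,
$$

$$
E_k=4,\qquad \bar r^b_k=12,\qquad g_{k1}=511,\qquad g_{k2}=255,
$$

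with any threshold interval. The STs are identical, with $m=2$ and $\beta=6p^d\ge3$. Everywhere on $X$,

$$
r\varphi'(r)\le\frac1{\ln2}\cdot\frac{2p^dr}{2p^dr-1/2}\le\frac2{\ln2}<3\qquad(r\ge1). \tag{9}
$$

The choice $\tau^s=0$ is allowed. It gives $p^d=p^f=\frac12$, $L=1$, $\beta=3$ and $\varphi(1)=\frac{15}4$.

**Example 1 (Several follower equilibria).** Let $K=2$ and $\alpha=\tau^s=0$, and consider $s_1=(0,0,1)$, $s_2=(1,1,0)$. ST 1 has no transmission time available, so full backscattering is optimal. ST 2 has no backscattering time available, so it may take $h=1$. Its payoff $t\varphi(1/t)$ increases on $(0,1]$, since the derivative at $t=1/r$ is $\varphi(r)-r\varphi'(r)>\frac{15}4-3$.

This schedule is therefore a GNE, and exchanging the STs gives another. Thus the uniqueness claim [1, Theorem 3] fails. Both schedules are fixed points of (8), so the iteration is not a contraction.

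**Example 2 (Tie-breaking matters).** Let $K=1$, so that GNEs and social optima coincide. For given sensing parameters, (9) shows that $\varphi(r)-\beta r$ attains its maximum $q^\circ$ over $r\ge\frac12$ at some $r^\circ\le1$. Since $b\le L-h$,

$$
\theta_1\le\beta L+(q^\circ-q)t.
$$

Equality holds at $(r^\circ t,\,t,\,L-r^\circ t)$, which is feasible for every $t\in[0,L]$. The equilibrium transmission time is therefore $L$ if $q<q^\circ$, zero if $q>q^\circ$, and any value in $[0,L]$ if $q=q^\circ$. At $\tau^s=0$ we have $q^\circ\ge\frac34$, so even the social optimum can be non-unique.

If ties are resolved against the SG, its revenue is $qL$ for $q<q^\circ$ and zero otherwise. Positive values occur, and each can be improved by a small price increase. Hence no maximum exists, and Theorem 1 cannot be extended to every tie-breaking rule.

**Example 3 (Simultaneous updates need not converge).** Let $K=2$ and $\tau^s=0$. Choose the price so that $q\ge1+\sup_{r\ge1/2}(\varphi(r)-r)$, which gives $f(h,t)-qt\le h-t$. Suppose both STs apply (8) simultaneously at a schedule with $b_1=b_2=0$ and all coordinates in $[0,1]$. Up to a constant, the objective of ST $k$ at $y=(h,t,b)$ is

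$$
\theta_k(y)+\langle y,s_k\rangle-\tfrac12\|y\|^2\le3b+2h-\tfrac12b^2\le2+b-\tfrac12b^2.
$$

This is below $\frac52$ unless $b=1$, and $y=(0,0,1)$ attains $\frac52$. Both STs therefore move to $(0,0,1)$. In the next round, (4) forces both back to a schedule of the first kind. Starting from the zero schedule, $b_k$ alternates between $0$ and $1$, so [1, Corollary 1] fails.

## VI. Conclusion

Under the standing assumptions, we have derived the existence of a global SE from a square-root bound, a clipping formula and the Weierstrass theorem. We have also shown that sequential proximal responses converge from any feasible schedule. Uniqueness of the follower equilibrium and convergence of simultaneous updates both fail in general. We make no claim about the SG's directional ascent method [1, Algorithm 1], whose analysis presupposes a single-valued follower reaction.

## Appendix: Proof of Theorem 2

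The following lemma is in the spirit of the classical eventual monotonicity of planar cooperative systems [7]. We say that a point lies *between* two others if it does so in each coordinate.

**Lemma 3.** *Let $m\ge0$ and $\mathcal C=\{(h,t):h\ge0,\ 0\le t\le mh\}$. Let $G:\mathcal C\to\mathbb R$ be continuous, concave and positively homogeneous of degree one. Suppose that $w_n\in\mathcal C$ and that, for every $n$, $G(w)<G(w_{n+1})$ for each $w\in\mathcal C\setminus\{w_{n+1}\}$ between $w_n$ and $w_{n+1}$. Then both coordinates of $w_n$ are eventually monotone.*

*Proof.* Delete consecutive repetitions. We may assume that infinitely many terms remain. Then $G(w_n)$ is strictly increasing, so after discarding an initial segment we have $w_n\ne0$, and hence $h_n>0$. If a tail of the sequence lies on one ray from the origin, it is monotone because $G$ is linear on that ray. This settles the case $m=0$, so let $m>0$.

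Let $a\in[0,m]$ maximize $G(1,\cdot)$. If $G(\cdot,1)$ is nondecreasing on $[1/m,\infty)$, put $c=0$. Otherwise, by concavity, it has a maximizer $1/c$ with $c\in(0,m]$. Define

$$
A=ah-t,\qquad B=t-ch.
$$

Concavity and homogeneity, with continuity on the edge $t=0$, give two facts:

- $G$ is nondecreasing in $t$ where $A>0$, and nonincreasing in $t$ where $A<0$.
- $G$ is nondecreasing in $h$ where $B>0$ (everywhere if $c=0$), and nonincreasing in $h$ where $B<0$.

Consider a step $w\to w'$, with increments $\Delta h,\Delta t$. Write $A,B$ for the values at $w$ and $A',B'$ for those at $w'$. Then

$$
A'\Delta t\ge0,\qquad B'\Delta h\ge0,\qquad \Delta h\ge0\ \text{ if }c=0. \tag{10}
$$

Indeed, if one of these failed, moving that coordinate of $w'$ slightly toward $w$ would not lower $G$. The move stays in $\mathcal C$ because $a,c\in[0,m]$, which contradicts the hypothesis.

If $A'<0<B'$, then $\Delta t\le0\le\Delta h$, so $A\le A'<0<B'\le B$. This sign pattern thus passes to all earlier terms. If it occurs infinitely often, it holds throughout and both coordinates are monotone. The same applies to $B'<0<A'$. We may therefore assume that $AB\ge0$ on a tail.

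Note that $A+B=(a-c)h$. If $a=c$, then $A=B=0$ and the tail lies on a ray. Otherwise let $\sigma$ be the sign of $a-c$. On the tail, $\sigma A$ and $\sigma B$ are nonnegative and not both zero. We claim that $\sigma\Delta h\ge0$ and $\sigma\Delta t\ge0$ at each of its steps.

- If $A'B'\ne0$, this follows from (10).
- If $A'=0$, then (10) gives $\sigma\Delta h\ge0$, and $\Delta t=a\Delta h+A$ gives $\sigma\Delta t\ge0$.
- If $B'=0$, then (10) gives $\sigma\Delta t\ge0$. When $c>0$, the identity $c\Delta h=\Delta t+B$ gives $\sigma\Delta h\ge0$. When $c=0$, we have $\sigma=1$ and (10) applies.

This proves the lemma. ∎

*1) Convergence of the iterates:* The case $L=0$ is trivial, so let $L>0$. Each update maximizes a continuous function over a compact set containing the current strategy. The iterates therefore exist and remain feasible.

Fix $k$, and let $F(h,t)=f_k(h,t)-qt$ on the cone $\mathcal C$ with $m=m_k$. This function is positively homogeneous, nondecreasing in $h$, and continuous by Lemma 1 and scaling. It is concave because the perspective $t\varphi_k(h/t)$ of a concave function is concave [8, Section 3.2.6].

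Write $y=(h,t,b)=s_k(n)$ and $y'=(h',t',b')=s_k(n+1)$. Both are admissible at ST $k$'s turn, so any $z\in LY_k$ between them is admissible too. If $z\ne y'$, it is strictly closer to $y$ than $y'$ is. Thus (8) gives

$$
\theta_k(z)<\theta_k(y')\qquad\text{for all }z\in LY_k\setminus\{y'\}\text{ between }y\text{ and }y'. \tag{11}
$$

If $h'+b'<L$, then $h'\ge h$ and $b'\ge b$, since otherwise slightly raising $h'$ or $b'$ would contradict (11). Only two cases are therefore possible.

- The inequality $h+b<L$ holds in every round. Then $h$ and $b$ are nondecreasing. Applying (11) to the points $(\tilde h,\tilde t,b')$ verifies the hypothesis of Lemma 3 with $G=F$.
- The equality $h+b=L$ holds from some round on. Applying (11) to the points $(\tilde h,\tilde t,L-\tilde h)$ verifies that hypothesis on a tail, with $G=F-\beta_kh$.

In both cases, all three coordinates are eventually monotone and bounded. Hence $\mathbf s(n)$ converges to a feasible schedule $\bar{\mathbf s}$.

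*2) Identification of the limit:* This step is the usual one for proximal methods (cf. [5]). Fix $z\in Y_k$, and compare $s_k(n+1)$ in (8) with $\pi_k(z)$, evaluated at the schedule just before ST $k$'s update. Letting $n\to\infty$ and using the continuity of (6), we obtain

$$
\theta_k(\bar s_k)\ge\theta_k(v)-\tfrac12\|v-\bar s_k\|^2
$$

for every $v$ admissible at $\bar{\mathbf s}$. The admissible set is convex, so we may replace $v$ by $\bar s_k+\lambda(v-\bar s_k)$ with $0<\lambda\le1$. Concavity then gives

$$
\theta_k(v)-\theta_k(\bar s_k)\le\tfrac\lambda2\|v-\bar s_k\|^2.
$$

Letting $\lambda\to0$ shows that $\bar{\mathbf s}$ is a GNE. ∎

## References

[1] W. Wang, D. T. Hoang, D. Niyato, P. Wang, and D. I. Kim, "Stackelberg game for distributed time scheduling in RF-powered backscatter cognitive radio networks," arXiv:1804.02630, 2018.

[2] D. Aussel and A. Svensson, "Some remarks about existence of equilibria, and the validity of the EPCC reformulation for multi-leader-follower games," *J. Nonlinear Convex Anal.*, vol. 19, pp. 1141–1162, 2018.

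[3] D. Aussel, D. Lasluisa, and D. Salas, "Cardinality constraints in single-leader-multi-follower games," arXiv:2403.19074, 2024.

[4] F. Caruso, M. C. Ceparano, and F. Quartieri, "A characterization of subgame perfect equilibria in single-leader multi-follower games," *Decisions in Economics and Finance*, 2026, doi:10.1007/s10203-026-00576-7.

[5] F. Facchinei, V. Piccialli, and M. Sciandrone, "Decomposition algorithms for generalized potential games," *Comput. Optim. Appl.*, vol. 50, pp. 237–262, 2011.

[6] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, pp. 124–143, 1996.

[7] M. W. Hirsch, "Systems of differential equations which are competitive or cooperative. I: Limit sets," *SIAM J. Math. Anal.*, vol. 13, pp. 167–179, 1982.

[8] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
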